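\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
\Large\bf On sharp estimation of biconvex sets,\\ with known or unknown axes
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A planar set is biconvex when each line parallel to one of two given perpendicular axes either misses it or cuts it in a segment. Cholaquidis and Cuevas estimated such a set $S$ by the biconvex hull of $n$ random points. Under conditions of standardness and finite Minkowski content, they bounded the area of the symmetric difference by $O((\log n/n)^{1/2})$. We remove the logarithm and the regularity conditions, and we find the best constant. If $S$ is compact and connected, has widths $a_1,a_2$ along the axes, and the sampling density is at least $m$ on $S$, the expected error is at most $\sqrt{2\pi a_1a_2/(mn)}+16/(mn)$ for every $n$. The leading term is also valid almost surely, for all orientations at once, and it has a sharp analogue in every dimension. The proof rests on an inequality of Loomis--Whitney type for the ordered pairs of points of an arbitrary Borel set. For uniform samples with unknown axes we give a selection rule that satisfies an oracle inequality with leading constant one. It keeps the constant of the case of known axes and attains the minimax rate.
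\end{abstract}

\section{Introduction}\label{sec:intro}

Fix an angle $\theta$. A set $S\subset\R^2$ is called \textbf{$\theta$-biconvex} if its intersection with every line of inclination $\theta$ or $\theta+\pi/2$ is convex. In computational geometry this property is known as rectilinear convexity. The \textbf{$\theta$-biconvex hull} $\B_\theta(A)$ of a set $A$ is what remains of the plane after deleting all the open quadrants, with sides of these two inclinations, that miss $A$; see \citet{ott84}. We ask how much of $S$ is lost when $S$ is replaced by the hull of a random sample $\X_n=\{X_1,\dots,X_n\}$ of its points.

\subsection{The estimation problem and earlier work}

This question was posed by \citet{cc18}. Write $d_\mu$ for the area of the symmetric difference and $d_H$ for the Hausdorff distance. Their main result (Theorem 4 there) concerns a compact set $S$ that is the closure of its interior and has a path-connected boundary. Besides two bounds in the metric $d_H$, it states that, for $c>\sqrt2$ and large $n$,
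\begin{equation}\label{eq:cc}
d_\mu\big(\B_\theta(\X_n),\B_\theta(S)\big)\le 2cL_0(\theta)\,d_H(S,\X_n),
\end{equation}
provided that $\partial\B_\theta(S)$ has a finite Minkowski content $L_0(\theta)$. Under a standardness condition, this gives the almost sure order $(\log n/n)^{1/2}$. When $\theta$ is unknown they choose the hull of least area. They prove that it is consistent, without a rate, when the limit defining $L_0(\theta)$ is uniform and bounded in $\theta$.

More is known for special sets and fixed axes. For the region under a monotone function in $\R^d$, \citet{kst95a} showed that the optimal order for $d_\mu$ is $n^{-1/d}$ and that the free disposal hull attains it. In the Hausdorff metric a logarithm is unavoidable \citep{kst95b}. By the identity of \citet{efr65}, the expected missed area determines the expected number of maximal sample points. The asymptotics of this number for fixed planar regions were studied by \citet{dev93} and \citet{bai01}. \citet{hp11} treated rectilinear hulls in a disc and in a cube. We are not aware of an earlier finite-sample bound with the best constant for general sets, or of a rate for a hull with estimated axes.

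\subsection{Plan and contributions}

Section \ref{sec:def} fixes the notation. We work in $\R^d$, $d\ge2$, with orthants in the place of quadrants.

Section \ref{sec:geom} is geometric. Theorem \ref{th:pairs} bounds from below the measure of the coordinatewise ordered pairs of a Borel set, in terms of its volume and its projections. Theorem \ref{th:wet} combines the $2^d$ orthants without loss in the leading constant.

Section \ref{sec:stat} contains the statistical results. The main one is Theorem \ref{th:main}. For a compact connected $\theta$-biconvex set with widths $a_1,a_2$ along the axes, and a sampling density that is at least $m$ on $S$, it gives
\begin{equation}\label{eq:plane}
\Big(\E\,d_\mu\big(\B_\theta(\X_n),S\big)^k\Big)^{1/k}\le\sqrt{\frac{2\pi a_1a_2}{mn}}+\frac{k+15}{mn}
\qquad\text{for all integers } n,k\ge1 .
\end{equation}
The theorem also gives an almost sure bound with the same leading term, uniformly over all orientations, and it holds in every dimension. Proposition \ref{pr:det} frees \eqref{eq:cc} itself from the Minkowski content, and improves the rate when $S$ is not $\theta$-biconvex. Theorem \ref{th:oracle} is an oracle inequality for a new choice of the axes from a uniform sample. It shows that the leading term of \eqref{eq:plane} survives when $\theta$ is unknown. Theorem \ref{th:minimax} shows that no estimator has a better order in $n$ or in the shape of $S$.

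Section \ref{sec:ex} has two examples. The first shows that our constant is best possible in every dimension. In the second, the hull of least area has risk of order $n^{-1/2}$, whereas the new rule has risk $O(\log n/n)$.

All our results concern $d_\mu$; we leave the Hausdorff bounds of \citet{cc18} as they are. Our constant is sharp for the hull. The exact minimax constant over all estimators is not determined here.

\section{Notation and definitions}\label{sec:def}

We write $\mu$ for Lebesgue measure on $\R^d$, $B(s,r)$ for a closed ball, and $d_\mu(A,A')=\mu(A\triangle A')$. For a random variable $Y$, $\|Y\|_k=(\E|Y|^k)^{1/k}$. The letter $C$ denotes absolute constants and $C_d$ denotes constants depending only on $d$; their values may change from line to line. Throughout, $S\subset\R^d$ is compact, $\mu(S)>0$, and
\[
D=\operatorname{diam}(S),\qquad \kappa=D^d/\mu(S)\ge1 .
\]

\medskip
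\noindent\textit{Frames, orthants and hulls}

A \emph{frame} is an orthonormal basis $U=(u_1,\dots,u_d)$. For $\sigma\in\{-1,1\}^d$ the closed orthant with vertex $p$ is
\[
Q_\sigma(p)=\{q:\ \sigma_i\langle q-p,u_i\rangle\ge0,\ i=1,\dots,d\}.
\]

\begin{definition}
The \textbf{$U$-hull} of a compact set $A$ is
\[
\B_U(A)=\{p:\ Q_\sigma(p)\cap A\ne\emptyset\text{ for all }\sigma\}.
\]
We say that $A$ is \textbf{$U$-orthant convex} if $\B_U(A)=A$.
\end{definition}

The hull is compact, contains $A$ and increases with $A$. It lies in the smallest box with edges parallel to $U$ that contains $A$. By compactness, $Q_\sigma(p)$ misses $A$ if and only if $p$ lies in an open orthant of type $\sigma$ that misses $A$. So in the plane $\B_U=\B_\theta$, where $\theta$ is the inclination of $u_1$.

\medskip
\noindent\textit{Projections}

For a bounded Borel set $W$, let $a_i(W)$ be the $(d-1)$-dimensional measure of the set of $y\in u_i^\perp$ such that the line $y+\R u_i$ meets $W$ in positive length. It does not exceed the measure of the projection of $W$ along $u_i$; in particular $a_i(S)\le D^{d-1}$. Put
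\[
\Pi_U(W)=\Big(\prod_{i=1}^d a_i(W)\Big)^{1/d},\qquad
\rho_U(S)=\frac{\Pi_U(S)}{\mu(S)^{1-1/d}},\qquad
c_d=2\,\Gamma\Big(1+\frac1d\Big)(d!)^{1/d}.
\]
The ratio $\rho_U(S)$ is invariant under dilations, and $c_2=\sqrt{2\pi}$.

\medskip
\noindent\textit{Sampling conditions}

The points $X_1,X_2,\dots$ are independent with law $P$, and $P(S)=1$. Our basic assumption is that, for some $m>0$,
\begin{equation}\label{eq:M}
P(A)\ge m\,\mu(A)\qquad\text{for all Borel sets }A\subset S .
\end{equation}
The \emph{standardness} condition used by \citet{cc18} amounts to the existence of $\delta>0$ such that
\begin{equation}\label{eq:std}
P(B(s,r))\ge\delta r^d\qquad\text{for all }s\in S,\ 0<r\le D .
\end{equation}
By differentiation of measures, \eqref{eq:std} implies \eqref{eq:M}. The converse fails: the uniform law on any $S$ satisfies \eqref{eq:M} with $m=1/\mu(S)$, even if $S$ has cusps.

\section{Projection inequalities for orthants}\label{sec:geom}

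We first check that orthant convexity covers the sets of interest. Case (i) below is, for regular sets, part of Theorem 2 of \citet{cc18}.

\begin{proposition}\label{pr:class}
A compact set $A$ is $U$-orthant convex in each of the following cases, where coordinates refer to $U$:
\begin{itemize}
\item[(i)] $d=2$, and $A$ is connected and biconvex with axes $U$;
\item[(ii)] $A$ is convex;
\item[(iii)] $A\subset[0,\infty)^d$, and $0\le p\le q$ (coordinatewise) with $q\in A$ implies $p\in A$.
\end{itemize}
The property is preserved by intersection with a closed half-space.
\end{proposition}

\begin{proof}
For $p\notin A$ we need an orthant at $p$ that misses $A$. In case (i), each of the two lines through $p$ parallel to the axes contains a closed half-line from $p$ that misses $A$. These half-lines form the boundary of some $Q_\sigma(p)$. Being connected, $A$ either misses $Q_\sigma(p)$ or lies in its interior, and in the latter case it misses $Q_{-\sigma}(p)$.

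A closed half-space with $p$ on its boundary contains an orthant at $p$. This gives (ii), by separation, and also the last assertion. It gives (iii) when $p$ has a negative coordinate. For $p\ge0$ in (iii), take $\sigma=(1,\dots,1)$.
\end{proof}

No convexity is assumed in the rest of this section. Fix a frame $U$ and a bounded Borel set $W$ with $\mu(W)>0$, and put
\[
V^W_\sigma(p)=\mu(W\cap Q_\sigma(p)).
\]
For a Borel function $g\ge0$ on $W$, extended by zero outside $W$, define
\[
J_i^{\pm}g(p)=\int_0^\infty g(p\pm su_i)\,ds,\qquad p\in W .
\]

\begin{lemma}\label{le:step}
Let $c>0$ and $k\ge1$. If $\int_Eg\,d\mu\ge c\,\mu(E)^k$ for every Borel set $E\subset W$, then
\[
\int_EJ_i^\pm g\,d\mu\ge\frac{c\,\mu(E)^{k+1}}{(k+1)\,a_i(W)}\qquad\text{for every Borel set }E\subset W .
\]
\end{lemma}

\begin{proof}
By symmetry we treat $J_i^+$. We use the classical device of compressing each section to an interval. Write points as $y+tu_i$ with $y\in u_i^\perp$. Let $W_y=\{t:y+tu_i\in W\}$, let $|W_y|$ be its length, and put $r(y,t)=|W_y\cap(t,\infty)|$. The map $t\mapsto r(y,t)$ carries length on $W_y$ to length on $(0,|W_y|)$, and it is strictly decreasing on the density points of $W_y$. Up to null sets, $(y,t)\mapsto(y,r(y,t))$ is therefore a measure-preserving bijection from $W$ onto
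\[
\Omega=\{(y,r):\ 0<r<|W_y|\}.
\]
Identify $W$ with $\Omega$. The hypothesis on $g$ is unchanged, and $J_i^+g(y,r)=\int_0^rg(y,r-s)\,ds$.

For $E\subset\Omega$ and $s>0$ let $E_s=\{(y,r-s):(y,r)\in E,\ r>s\}$. Then $E_s\subset\Omega$ and $\mu(E_s)\ge\mu(E)-s\,a_i(W)$. By Fubini's theorem,
\[
\int_EJ_i^+g\,d\mu=\int_0^\infty\!\!\int_{E_s}g\,d\mu\,ds\ge c\int_0^\infty\big(\mu(E)-s\,a_i(W)\big)_+^k\,ds ,
\]
and the last expression is the stated bound.
\end{proof}

\begin{theorem}\label{th:pairs}
For every bounded Borel set $W$ of positive measure and every $\sigma$,
\begin{equation}\label{eq:pairs}
\int_WV^W_\sigma\,d\mu\ \ge\ \frac{\mu(W)^{d+1}}{(d+1)!\,\Pi_U(W)^d}.
\end{equation}
\end{theorem}

\begin{proof}
For $p\in W$,
\[
J_1^{\sigma_1}\cdots J_d^{\sigma_d}\one_W(p)
=\int_{[0,\infty)^d}\prod_{j=1}^d\one_W\Big(p+\sum_{i\le j}\sigma_is_iu_i\Big)\,ds\le V_\sigma^W(p),
\]
as is seen by keeping only the factor $j=d$. The function $\one_W$ satisfies the hypothesis of Lemma \ref{le:step} with $c=k=1$. Apply the lemma $d$ times.
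\end{proof}

\begin{remark}
The left side of \eqref{eq:pairs} is at most $\mu(W)^2$, so \eqref{eq:pairs} contains the inequality of \citet{lw49} up to a constant. It is also related to the theorem of \citet{eng20} that the area of an antichain is at most the sum of the areas of its projections; see also \citet{dm26}. Those results concern sets without ordered pairs, while \eqref{eq:pairs} counts the pairs. The constant $(d+1)!$ is optimal; see Section \ref{sec:cross}.
\end{remark}

A thin set can have few ordered pairs of one type $\pm\sigma$. The next lemma shows that it has many more pairs if two different types are counted: the exponent $d+1$ drops to $d$.

\begin{lemma}\label{le:two}
There is $\gamma_d>0$, with $\gamma_2=1/2$, such that for every Borel set $W\subset S$ and all $\tau\ne\pm\sigma$,
\[
\int_W(V^W_\sigma+V^W_\tau)\,d\mu\ge\gamma_d\,\mu(W)^d/D^{d(d-2)} .
\]
\end{lemma}

\begin{proof}
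Assume $\mu(W)>0$, and number the coordinates so that $\sigma_1=\tau_1$ and $\sigma_2=-\tau_2$. If $d=2$, the two quadrants at $p$ make up a half-plane, and the integral equals $\mu(W)^2/2$.

Let $d\ge3$. Put $g_\sigma=J_3^{\sigma_3}\cdots J_d^{\sigma_d}\one_W$, and define $g_\tau$ in the same way. As in the previous proof, $g_\sigma(q)$ is at most the $(d-2)$-dimensional measure of $\{z\in W\cap Q_\sigma(q):z_1=q_1,\ z_2=q_2\}$. By Lemma \ref{le:step},
\[
\int_Eg_\sigma\,d\mu\ge\mu(E)^{d-1}/M\quad\text{for }E\subset W,\qquad M=(d-1)!\,D^{(d-1)(d-2)} .
\]
Let $t=(\mu(W)/4)^{d-2}/M$. Taking $E=\{q\in W:g_\sigma(q)<t\}$ shows that this set has measure at most $\mu(W)/4$. The same holds for $\tau$. Hence $G=\{g_\sigma\ge t,\ g_\tau\ge t\}$ has measure at least $\mu(W)/2$.

Let $G_y$ be the planar section of $G$ on which the last $d-2$ coordinates equal $y$. For $p\in G_y$, Fubini's theorem gives
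\[
V^W_\sigma(p)+V^W_\tau(p)\ge t\cdot\operatorname{area}\{q\in G_y:\ \sigma_1(q_1-p_1)>0\}.
\]
We integrate over $p\in G$ and use the Cauchy--Schwarz inequality:
\[
\int_W(V^W_\sigma+V^W_\tau)\,d\mu\ge\frac t2\int\operatorname{area}(G_y)^2\,dy\ge\frac{t\,\mu(G)^2}{2D^{d-2}}\ge\frac{t\,\mu(W)^2}{8D^{d-2}} .
\]
Substituting the value of $t$ completes the proof.
\end{proof}

The following theorem is the geometric input for Section \ref{sec:stat}. It matters there that it holds for all subsets of $S$.

\begin{theorem}\label{th:wet}
There is $h_d>0$, depending only on $d$ and with $h_2=16$, such that for every Borel set $W\subset S$ and every $\lambda>0$,
\begin{equation}\label{eq:beta}
\sum_\sigma\int_We^{-\lambda V^W_\sigma}\,d\mu\ \le\ \beta_U(\lambda):=\frac{c_d\,\Pi_U(S)}{\lambda^{1/d}}+h_d\Big(\frac{D^{d(d-2)}}{\lambda}\Big)^{1/(d-1)} .
\end{equation}
\end{theorem}

\begin{proof}
Write $V_\sigma=V^W_\sigma$. Fix $t>0$ and put
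\[
W_\sigma=\{p\in W:V_\sigma(p)<t\},\qquad W^*_\sigma=W_\sigma\setminus\bigcup_{\tau\ne\pm\sigma}W_\tau .
\]
The sets $W_\sigma$ play the role of the wet part of \citet{bl88}. We have
\begin{equation}\label{eq:split}
\sum_\sigma\int_W(t-V_\sigma)_+\,d\mu\le\sum_\sigma\int_{W^*_\sigma}(t-V_\sigma)\,d\mu+\sum_{\{\sigma,\tau\}}\int_{W_\sigma\cap W_\tau}(2t-V_\sigma-V_\tau)\,d\mu,
\end{equation}
where the last sum runs over the unordered pairs with $\tau\ne\pm\sigma$.

For $E\subset W$ we have $V_\sigma\ge V^E_\sigma$. So, if $\mu(E)>0$, Theorem \ref{th:pairs} applied to $E$ gives
\begin{equation}\label{eq:leg}
\int_E(t-V_\sigma)\,d\mu\le\max_{s\ge0}\Big\{ts-\frac{s^{d+1}}{(d+1)!\,\Pi_U(E)^d}\Big\}=\frac d{d+1}(d!)^{1/d}\,\Pi_U(E)\,t^{1+1/d}.
\end{equation}
The resulting bound is trivial for null sets.

We claim that a line parallel to $u_i$ meets at most two of the sets $W^*_\sigma$. Let $\sigma\ne\tau$ and $\sigma_i=\tau_i$, so that $\tau\neq\pm\sigma$. Along the line, $V_\sigma$ and $V_\tau$ are monotone in the same sense. Hence the traces of $W_\sigma$ and $W_\tau$ on the line are nested, and the line misses $W_\sigma^*$ or $W_\tau^*$. So at most one set is met for each value of $\sigma_i$, as claimed. It follows that $\sum_\sigma a_i(W^*_\sigma)\le2a_i(S)$, and H\"older's inequality gives
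\[
\sum_\sigma\Pi_U(W^*_\sigma)\le\prod_{i=1}^d\Big(\sum_\sigma a_i(W^*_\sigma)\Big)^{1/d}\le2\,\Pi_U(S).
\]
By \eqref{eq:leg}, the first sum on the right of \eqref{eq:split} is at most $\frac{2d}{d+1}(d!)^{1/d}\,\Pi_U(S)\,t^{1+1/d}$.

By Lemma \ref{le:two}, applied to $W_\sigma\cap W_\tau$, each term of the second sum is at most
\[
\max_{s\ge0}\big\{2ts-\gamma_ds^d/D^{d(d-2)}\big\}=C_d\,t\,\big(D^{d(d-2)}t\big)^{1/(d-1)} .
\]
For $d=2$ there are four terms, each at most $2t^2$.

Finally, multiply \eqref{eq:split} by $\lambda^2e^{-\lambda t}$ and integrate over $t>0$. Since
\[
\int_0^\infty\lambda^2e^{-\lambda t}(t-v)_+\,dt=e^{-\lambda v},\qquad\int_0^\infty\lambda^2e^{-\lambda t}t^{1+\alpha}\,dt=(1+\alpha)\Gamma(1+\alpha)\lambda^{-\alpha}
\]
for $v,\alpha\ge0$, we obtain \eqref{eq:beta}.
\end{proof}

\section{Statistical estimation of biconvex and orthant convex sets}\label{sec:stat}

\subsection{The volume missed by the hull}

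Let
\[
Y_U=\mu\big(S\setminus\B_U(\X_n)\big).
\]
If $S$ is $U$-orthant convex, then $\B_U(\X_n)\subset S$ and so $Y_U=d_\mu(\B_U(\X_n),S)$.

To treat all frames together we enclose the orthants between slightly narrower and slightly wider cones. Take a finite family of closed convex cones $\Lambda$ with vertex $0$ that are \emph{pointed}, that is, $\Lambda\cap(-\Lambda)=\{0\}$. It defines the \emph{cone hull} of a finite set $A$,
\[
H(A)=\{p:\ (p+\Lambda)\cap A\ne\emptyset\text{ for every $\Lambda$ in the family}\}.
\]
A point $p\in A$ is \emph{extreme} if $(p+\Lambda)\cap A=\{p\}$ for some $\Lambda$ in the family. Let $K_H(A)$ be the number of extreme points. The $U$-hull is the cone hull of the $2^d$ orthants, and in that case we write $K_U(A)$.

\begin{lemma}\label{le:net}
For $n\ge2$, the frames can be partitioned into at most $(n\kappa)^{C_d}$ cells with the following property. For each cell there are cone hulls $H^-,H^+$ such that, for all $U$ in the cell and all $A\subset S$ with at most $n$ points,
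\begin{gather*}
H^-(A)\subset\B_U(A)\subset H^+(A),\qquad K_{H^+}(A)\le K_U(A)\le K_{H^-}(A),\\
\mu\big(S\cap H^+(A)\setminus H^-(A)\big)\le\mu(S)/n .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\eta=1/(2d^{3/2}n^2\kappa)$, so that $d\eta<1$. A grid on the coordinates of the frames gives at most $(C_d/\eta)^{d^2}$ cells, within each of which corresponding vectors differ by at most $\eta/2$ in norm. Since $n\kappa\ge2$, this number has the required form.

Fix a frame $(v_1,\dots,v_d)$ in a cell. Given $\sigma$, put $z_i=\sigma_i\langle z,v_i\rangle$ and $s(z)=\sum_iz_i$, and define
\[
\Lambda^\pm_\sigma=\{z:\ z_i\pm\eta s(z)\ge0,\ i=1,\dots,d\}.
\]
As $d\eta<1$, the defining linear forms are independent, so both cones are pointed. Adding the inequalities shows that $s\ge0$ on both.

Let $U$ be in the cell, with orthants $Q_\sigma$. If $z\in\Lambda^-_\sigma$, then all $z_i\ge0$, so $z_i\ge\eta s(z)\ge\eta\|z\|$, and hence $z\in Q_\sigma(0)$. If $z\in Q_\sigma(0)$, then $s(z)\ge(1-d\eta/2)\|z\|\ge\|z\|/2$, and so $z_i\ge-\eta\|z\|/2\ge-\eta s(z)$. Thus
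\[
\Lambda^-_\sigma\subset Q_\sigma(0)\subset\Lambda^+_\sigma .
\]
The first two assertions follow for the cone hulls $H^\pm$ of the families $(\Lambda_\sigma^\pm)_\sigma$.

Now let $p\in S\cap H^+(A)\setminus H^-(A)$. There are $q\in A$ and $\sigma$ with $z=q-p\in\Lambda^+_\sigma\setminus\Lambda^-_\sigma$. Then $|z_i|\le\eta s(z)\le\eta\sqrt d\,D$ for some $i$. So $p$ lies in one of at most $nd$ slabs of width $2\eta\sqrt d\,D$. Together these meet $S$ in measure at most $2d^{3/2}n\eta D^d=\mu(S)/n$.
\end{proof}

For $n\ge2$ and $x\ge0$ we shall write
\begin{equation}\label{eq:ell}
\ell=x+C_d\log(n\kappa),
\end{equation}
where the constant is fixed so that $e^{\ell-x}$ is at least $4n$ times the number of cells in Lemma \ref{le:net}. In particular $\ell\ge1$.

We can now state the main theorem. It makes no assumption on the shape of $S$.

\begin{theorem}\label{th:main}
Assume \eqref{eq:M}, and let $\beta_U$ be as in \eqref{eq:beta}.
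\begin{itemize}
\item[(a)] For every frame $U$ and all integers $n,k\ge1$,
\[
\|Y_U\|_k\le\beta_U(mn)+\frac{k-1}{mn}.
\]
\item[(b)] For $n\ge2$ and $x\ge0$, with probability at least $1-e^{-x}$,
\[
Y_U\le\beta_U(mn)+3\sqrt{\frac{\beta_U(mn)\,\ell}{mn}}+\frac{4\ell}{mn}\qquad\text{for all frames }U .
\]
\item[(c)] Almost surely,
\[
\limsup_{n\to\infty}\ \sup_U\big[(mn)^{1/d}\,Y_U-c_d\,\Pi_U(S)\big]\le0 .
\]
\end{itemize}
In (a) and (c) the constant $c_d$ cannot be decreased, even for the uniform law on a convex set.
\end{theorem}

\begin{proof}
Put $\lambda=mn$.

(a) Write $Y=Y_U$ and $\beta=\beta_U$, and let
\[
b=\beta(\lambda)+(k-1)/\lambda,\qquad\lambda_j=\lambda-j/b .
\]
For $0\le j\le k-1$ we have $\lambda\ge\lambda_j\ge\lambda\beta(\lambda)/b>0$. The function $s\mapsto s\beta(s)$ is nondecreasing, so
\begin{equation}\label{eq:b}
\beta(\lambda_j)\le\lambda\beta(\lambda)/\lambda_j\le b\qquad(0\le j\le k-1).
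\end{equation}
For a Borel set $A\subset S$, let $F_A$ be the indicator of the event $\X_n\cap A=\emptyset$. We prove by induction on $j=0,\dots,k$ that
\begin{equation}\label{eq:ind}
\E\,[Y^jF_A]\le b^je^{-\lambda_j\mu(A)}\qquad\text{for all Borel sets }A\subset S .
\end{equation}
For $j=0$ this follows from \eqref{eq:M}. Suppose that it holds for some $j<k$. Given $A$, let $W=S\setminus A$. A point outside the hull has an empty orthant, so
\[
YF_A\le\mu(A)F_A+\sum_\sigma\int_WF_{A\cup(W\cap Q_\sigma(p))}\,dp .
\]
The set $A\cup(W\cap Q_\sigma(p))$ has measure $\mu(A)+V^W_\sigma(p)$. Multiply by $Y^j$ and take expectations. The induction hypothesis, Theorem \ref{th:wet} and \eqref{eq:b} give
\begin{align*}
\E\,[Y^{j+1}F_A]&\le b^je^{-\lambda_j\mu(A)}\Big(\mu(A)+\sum_\sigma\int_We^{-\lambda_jV^W_\sigma}\,d\mu\Big)\\
&\le b^{j+1}e^{-\lambda_j\mu(A)}\big(1+\mu(A)/b\big)\le b^{j+1}e^{-\lambda_{j+1}\mu(A)} .
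\end{align*}
This proves \eqref{eq:ind}. Taking $j=k$ and $A=\emptyset$ gives (a).

(b) Fix a cell of Lemma \ref{le:net}. Let $T=\lambda\,\mu(S\setminus H^+(\X_n))$, and let $w$ be the infimum of $\lambda\beta_U(\lambda)$ over the cell. Since $m\mu(S)\le1$, we have $T\le\lambda Y_U\le T+1$ for every $U$ in the cell. By (a), $\|T\|_k\le w+k-1$ for all $k$. Take $k=\lceil\sqrt{w\ell}+\ell\,\rceil$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
\[
T\le e^{\ell/k}(w+k-1)\le(1+2\ell/k)(w+k-1)\le w+3\sqrt{w\ell}+3\ell .
\]
A union bound over the cells gives (b).

(c) Apply (b) with $x=2\log n$ and use the Borel--Cantelli lemma. Since $\Pi_U(S)\le D^{d-1}$, all terms other than $c_d\Pi_U(S)\lambda^{-1/d}$ are $o(n^{-1/d})$, uniformly in $U$.

The optimality of $c_d$ is proved in Section \ref{sec:cross}.
\end{proof}

For $d=2$, part (a) and Proposition \ref{pr:class} give \eqref{eq:plane}. Part (c) replaces the almost sure order $(\log n/n)^{1/2}$ in Corollary 1 of \citet{cc18}, for the distance in measure to a $\theta$-biconvex set, by $n^{-1/2}$.

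\medskip
\noindent\textit{When the target is the hull of $S$}

Inequality \eqref{eq:cc} also applies to nonrandom points, and to angles for which $\B_\theta(S)$ is larger than $S$. The next result covers both situations.

\begin{proposition}\label{pr:det}
Let $U$ be any frame, let $T=\B_U(S)$ and let $\alpha=2\sum_ia_i(T)$, so that $\alpha\le2dD^{d-1}$.
\begin{itemize}
\item[(a)] For every finite nonempty $A\subset S$, $\ d_\mu(\B_U(A),T)\le\alpha\,d_H(S,A)$.
\item[(b)] Under \eqref{eq:std}, $\|d_\mu(\B_U(\X_n),T)\|_k\le2^d\alpha\,(k/(\delta n))^{1/d}$ for all $n,k\ge1$. Moreover, $d_\mu(\B_U(\X_n),T)=O((\log\log n/n)^{1/d})$ almost surely.
\end{itemize}
\end{proposition}

\begin{proof}
Use coordinates in $U$. If $q$ lies between $p$ and $p'$ on a line parallel to an axis, then $Q_\sigma(q)$ contains $Q_\sigma(p)$ or $Q_\sigma(p')$. Hence all such lines meet $T$ in convex sets.

Let $T_r=\{p:p+[-r,r]^d\subset T\}$. This set is obtained from $T$ by $d$ successive erosions by the segments $[-r,r]u_i$. An erosion is an intersection of translates, so it preserves the convexity of the sections. The $i$th erosion therefore removes a length of at most $2r$ from each line parallel to $u_i$, and
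\begin{equation}\label{eq:ero}
\mu(T\setminus T_r)\le\alpha r .
\end{equation}
If $p\in T_r$, then for each $\sigma$ the orthant $Q_\sigma(p+r\sigma)$ contains a point $s\in S$, and $B(s,r)\subset Q_\sigma(p)$. With $r=d_H(S,A)$ this gives $T_r\subset\B_U(A)\subset T$, which proves (a).

For $p\in T$ let $r(p)\le D/2$ be the largest $r$ with $p\in T_r$. By the last observation and \eqref{eq:std}, $p$ lies outside $\B_U(\X_n)$ with probability at most $2^de^{-\delta nr(p)^d}$. Minkowski's integral inequality and \eqref{eq:ero} give
\[
\|\mu(T\setminus\B_U(\X_n))\|_k\le2^{d}\int_Te^{-\delta nr(p)^d/k}\,dp\le2^d\alpha\int_0^\infty e^{-\delta nr^d/k}\,dr\le2^d\alpha\Big(\frac k{\delta n}\Big)^{1/d}.
\]
For $n=2^j$ and $k=\lceil2\log j\rceil$, $j\ge2$, the error exceeds $e$ times this bound with probability at most $j^{-2}$. The error is nonincreasing in $n$, so the Borel--Cantelli lemma completes the proof.
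\end{proof}

\subsection{When the axes are unknown}

Theorem \ref{th:main} gives at once a rate for the rule of \citet{cc18}.

\begin{corollary}\label{co:minvol}
Assume \eqref{eq:M}, and let $S$ be orthant convex for some frame. If $\tilde U$ minimizes $\mu(\B_U(\X_n))$, then
\[
\limsup_{n\to\infty}\,(mn)^{1/d}\,d_\mu(\B_{\tilde U}(\X_n),S)\le2c_d\sup_U\Pi_U(S)\qquad\text{a.s.}
\]
\end{corollary}

\begin{proof}
One of the hulls is contained in $S$, so $\mu(\B_{\tilde U}(\X_n))\le\mu(S)$. Now use Theorem \ref{th:main}(c) and the identity
\begin{equation}\label{eq:id}
d_\mu(\B_U(\X_n),S)=\mu(\B_U(\X_n))-\mu(S)+2Y_U ,
\end{equation}
which holds for every frame.
\end{proof}

Identity \eqref{eq:id} also shows a defect of this rule: it ignores the term $2Y_U$, which depends on $U$. From now on \emph{$P$ is the uniform law on $S$}. Put
\[
Z_U=\frac{Y_U}{\mu(S)},\qquad R_U=\frac{d_\mu(\B_U(\X_n),S)}{\mu(S)},\qquad K_U=K_U(\X_n).
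\]
Efron's identity suggests estimating $Z_U$ by $K_U/n$. \citet{br16} and \citet{bal17} used a correction of this kind to estimate the volume of a set. In view of \eqref{eq:id} we need it with a factor two.

\begin{definition}\label{def:rule}
Let $\hat U$ be a measurable minimizer of
\[
\Psi_n(U)=\frac{\mu(\B_U(\X_n))}{n-2K_U}
\]
over the frames with $K_U<n/2$. If there is no such frame, $\hat U$ is the canonical one.
\end{definition}

The minimum is attained, because $\mu(\B_U(\X_n))$ is continuous in $U$ and the integer $K_U$ is lower semicontinuous. The rule has no tuning parameter.

We need to know how close $K_U/n$ is to $Z_U$. For a single hull, the following lemma is a variant of the two-sided compression bound of \citet{cg23}, and the ratios $T_N$ in its proof are the ones that appear in their bound. See also \citet{cal26} for related exact laws. We include a short proof for our setting.

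\begin{lemma}\label{le:count}
Let $H$ be a cone hull, $K=K_H(\X_n)$ and $Z=1-P(H(\X_n))$. For $y\ge1$, with probability at least $1-2ne^{-y}$,
\[
|K/n-Z|\le3\sqrt{yZ/n}+3y/n .
\]
\end{lemma}

\begin{proof}
Each cone $\Lambda$ defines a partial order, with $p\le q$ when $q-p\in\Lambda$. The extreme points are those that are maximal for at least one of these orders. Let $I\subset A$ be finite sets. We claim that $I$ is the set of extreme points of $A$ if and only if all points of $I$ are extreme in $I$ and $A\setminus I\subset H(I)$, and that $H(A)=H(I)$ in that case.

Indeed, in each order every point of $A$ lies below a maximal one. This gives necessity and $H(A)=H(I)$. Conversely, if $A\setminus I\subset H(I)$, then in each order every point of $A\setminus I$ lies strictly below a point of $I$. So $A$ and $I$ have the same maximal points in each order, and the claim follows.

The sample points are almost surely distinct. Let $\nu_k$ be the law of $1-P(H(\X_k))$, restricted to the event that all $k$ points are extreme. By the claim, for a sample of size $N$ the number of extreme points and the missed probability have joint law
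\[
\binom Nk(1-z)^{N-k}\,\nu_k(dz),\qquad1\le k\le N .
\]
Comparing the sample sizes $N$ and $n$, we see that for $N\ne n$ the variable
\[
T_N=\one_{\{K\le N\}}\binom NK\binom nK^{-1}(1-Z)^{N-n}
\]
has mean at most one. (If $K\le N<n$, then $Z<1$ almost surely.) So, with probability at least $1-2ne^{-y}$, we have $T_N\le e^y$ for all $N\ne n$ with $1\le N\le2n$. We work on this event.

Let $N=n+r$ with $1\le r\le n$. Then
\[
\binom NK\binom nK^{-1}=\prod_{j=1}^r\Big(1-\frac K{n+j}\Big)^{-1}\ge\Big(1-\frac K{n+r}\Big)^{-r}.
\]
Hence $1-K/(n+r)\ge e^{-y/r}(1-Z)$, and therefore $K/(n+r)\le Z+y/r$.

Let $N=n-r$ with $1\le r<n$. If $K\le N$, then
\[
\binom NK\binom nK^{-1}=\prod_{j=0}^{r-1}\Big(1-\frac K{n-j}\Big)\ge\Big(1-\frac K{n-r}\Big)^{r}.
\]
In the same way we get $Z\le K/(n-r)+y/r$. This inequality is trivial if $K>N$.

Together, these bounds give
\[
|K/n-Z|\le rZ/n+2y/r\qquad(1\le r\le n),
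\]
the lower bound for $K/n$ being trivial when $r=n$. Take $r=\lceil\sqrt{ny/Z}\,\rceil$ if $Z\ge y/n$, and $r=n$ otherwise.
\end{proof}

The next theorem compares $\hat U$ with the frame that would be best for the sample at hand. The set $S$ need not be orthant convex.

\begin{theorem}\label{th:oracle}
Let $P$ be uniform on $S$, let $n\ge2$ and $x\ge0$, and put $\eps=\ell/n$ with $\ell$ as in \eqref{eq:ell}.
\begin{itemize}
\item[(a)] With probability at least $1-e^{-x}$, every frame $U$ with $R_U+\eps\le1/40$ satisfies
\[
R_{\hat U}\le R_U+C\big(\sqrt{\eps R_U}+\eps+R_U^2\big).
\]
\item[(b)] With $x=\log(n\kappa)$, every fixed frame $U$ satisfies
\[
\E R_{\hat U}\le\E R_U+C\big(\sqrt{\eps\,\E R_U}+\eps+\kappa\,\E(R_U+\eps)^2\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{le:count}, with $y=\ell$, to the hulls $H^\pm$ of every cell in Lemma \ref{le:net}. By the choice of $\ell$, all these bounds hold with probability at least $1-e^{-x}$. For $U$ in a cell, $K_U$ lies between the two numbers of extreme points, and $Z_U$ is within $1/n$ of both missed probabilities. On this event, therefore,
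\begin{equation}\label{eq:unif}
|K_U/n-Z_U|\le3\sqrt{\eps Z_U}+7\eps\qquad\text{for all }U .
\end{equation}
Let $G_U=R_U+2(K_U/n-Z_U)$. By \eqref{eq:id}, $\mu(\B_U(\X_n))/\mu(S)=1+R_U-2Z_U$. So, when $K_U<n/2$,
\begin{equation}\label{eq:crit}
\frac{n\Psi_n(U)}{\mu(S)}=1+\frac{G_U}{1-2K_U/n}.
\end{equation}
Since $Z_U\le R_U$, inequality \eqref{eq:unif} gives
\begin{equation}\label{eq:G}
|G_U-R_U|\le6\sqrt{\eps R_U}+14\eps\qquad\text{for all }U .
\end{equation}

Now let $R=R_U$ satisfy $R+\eps\le1/40$. By \eqref{eq:unif}, $K_U/n\le10(R+\eps)\le1/4$. Thus $U$ takes part in the minimization, and $(1-2K_U/n)^{-1}\le1+40(R+\eps)\le2$. Put
\[
T=\big(1+40(R+\eps)\big)\big(R+6\sqrt{\eps R}+14\eps\big).
\]
By \eqref{eq:crit}, \eqref{eq:G} and the minimality of $\hat U$,
\[
G_{\hat U}\le(1-2K_{\hat U}/n)\,T\le T .
\]
Applying \eqref{eq:G} to $\hat U$, we get $(\sqrt{R_{\hat U}}-3\sqrt\eps)^2\le T+23\eps$. Hence
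\[
R_{\hat U}\le T+32\eps+6\sqrt{\eps(T+23\eps)} .
\]
Part (a) follows, since $T\le R+C(\sqrt{\eps R}+\eps+R^2)$ and $T\le C(R+\eps)$.

For (b), note that every hull of the sample has volume at most $D^d$, so $R_{\hat U}\le2\kappa$ always. The exceptional event of (a) contributes at most $2\kappa e^{-x}\le2\eps$ to the mean. The event $R_U+\eps>1/40$ has probability at most $1600\,\E(R_U+\eps)^2$. Outside these two events we use (a), and we conclude by Jensen's inequality.
\end{proof}

\begin{corollary}\label{co:adapt}
Let $P$ be uniform on $S$, and let $U$ be any frame for which $S$ is orthant convex. Then
\[
\E R_{\hat U}\le c_d\,\rho_U(S)\,n^{-1/d}+O\big(n^{-1/(d-1)}+n^{-(d+1)/(2d)}\sqrt{\log n}\,\big),
\]
where the implied constant depends only on $d$ and on an upper bound for $\kappa$. Moreover, $\limsup_n n^{1/d}R_{\hat U}\le c_d\,\rho_U(S)$ almost surely.
\end{corollary}

\begin{proof}
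Here $R_U=Z_U$ and $m=1/\mu(S)$, so Theorem \ref{th:main}(a) reads
\[
\|R_U\|_k\le c_d\,\rho_U(S)\,n^{-1/d}+h_d(\kappa^{d-2}/n)^{1/(d-1)}+(k-1)/n .
\]
Insert the cases $k=1,2$ in Theorem \ref{th:oracle}(b), and use $\rho_U(S)\le\kappa$ and $2/d\ge1/(d-1)$. The almost sure bound follows from Theorem \ref{th:oracle}(a) with $x=2\log n$, the Borel--Cantelli lemma and Theorem \ref{th:main}(c).
\end{proof}

\subsection{Minimax rates}

Let $\mathcal S(L,\kappa_0)$ be the class of compact sets $S$ of positive measure, with $\kappa\le\kappa_0$, for which some frame $U$ satisfies $\B_U(S)=S$ and $\rho_U(S)\le L$. For uniform samples, define
\[
\mathcal R_n=\inf_{\hat S}\ \sup_{S\in\mathcal S(L,\kappa_0)}\frac{\E\,d_\mu(\hat S,S)}{\mu(S)},
\]
where the infimum is over all estimators. The lower bound of order $n^{-1/d}$ goes back to \citet{kst95a}. We use Assouad's method \citep[see][]{tsy09} to obtain the dependence on $L$ as well.

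\begin{theorem}\label{th:minimax}
If $L\ge e$ and $\kappa_0$ is large enough in terms of $d$ and $L$, then
\[
\frac L{2e}\le\liminf_{n\to\infty}n^{1/d}\mathcal R_n\le\limsup_{n\to\infty}n^{1/d}\mathcal R_n\le c_dL .
\]
The upper bound holds for $\B_{\hat U}(\X_n)$, which does not use $L$, $\kappa_0$ or the axes.
\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{co:adapt}. For the lower bound we use the canonical frame. For $z\in\{0,1,\dots\}^d$, let $|z|=\sum_iz_i$ and $I_z=z+[0,1]^d$. There are $q=\binom{N+d-1}{d-1}$ indices with $|z|=N$. Choose the largest $N$ with $q\le Ln^{1-1/d}$. As $n\to\infty$,
\[
q\sim Ln^{1-1/d},\qquad N\sim\big((d-1)!\,L\big)^{1/(d-1)}n^{1/d}.
\]
The set $T=\bigcup_{|z|<N}I_z$ has volume $qN/d\sim n(L^dd!/d^d)^{1/(d-1)}$. This exceeds $n$ for large $n$, because $d!>(d/e)^d$. The part of $T$ where $\sum_ip_i\ge N$ has volume at most $dq=o(n)$. So there is $h\in(0,N)$ such that $S_0=T\cap\{p:\sum_ip_i\ge h\}$ has volume $n$.

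For $\omega=(\omega_z)_{|z|=N}\in\{0,1\}^q$, let $S_\omega$ be the union of $S_0$ and the cubes $I_z$ with $\omega_z=1$. This is a set as in Proposition \ref{pr:class}(iii), intersected with a half-space, so it is orthant convex. Each of its coordinate projections is covered by $q$ unit cubes of dimension $d-1$. Also $n\le\mu(S_\omega)\le n+q$, and the diameter is at most $\sqrt d\,(N+1)$. Thus $S_\omega\in\mathcal S(L,\kappa_0)$ if $\kappa_0$ is large enough.

For any estimator,
\[
d_\mu(\hat S,S_\omega)\ge\sum_{|z|=N}\big|\mu(\hat S\cap I_z)-\omega_z\big| .
\]
Suppose that $\omega$ and $\omega'$ differ only at $z$. The two sets are nested, with volumes $v$ and $v+1$ for some $v\ge n$. The minimum of the two joint densities of the sample has integral $(v/(v+1))^n\ge1/e$. Hence the expectations of the term with index $z$, under $\omega$ and under $\omega'$, add up to at least $1/e$. Averaging over $\omega$ gives $\mathcal R_n\ge q/(2e(n+q))$, which is the claim.
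\end{proof}

\section{Two examples}\label{sec:ex}

\subsection{A set for which the constant is attained}\label{sec:cross}

Let $S=\{p:\sum_i|p_i|\le1\}$, with the uniform law and the canonical frame $U$. Then $\mu(S)=2^d/d!$ and $a_i(S)=2^{d-1}/(d-1)!$. So
\[
\rho_U(S)=d/(d!)^{1/d},\qquad c_d\,\rho_U(S)=2d\,\Gamma(1+1/d).
\]
For $p\in S$, let $\sigma$ be its vector of signs and let $h=1-\sum_i|p_i|$. The set $S\cap Q_\sigma(p)$ is a simplex of probability $(h/2)^d$, and $p$ is missed by the hull if this simplex contains no sample point. When $p$ is uniform on $S$, $h$ has density $d(1-h)^{d-1}$. Therefore
\[
n^{1/d}\,\E R_U\ge n^{1/d}\int_0^1d(1-h)^{d-1}\big(1-(h/2)^d\big)^n\,dh\ \longrightarrow\ 2d\int_0^\infty e^{-s^d}\,ds=c_d\,\rho_U(S),
\]
by the substitution $h=2sn^{-1/d}$ and dominated convergence. So $c_d$ cannot be decreased in Theorem \ref{th:main}(a).

By Theorem \ref{th:main}(a), the variables $n^{1/d}R_U$ are bounded in $L^2$, and hence uniformly integrable. A smaller constant in Theorem \ref{th:main}(c) would thus pass to their means, which is impossible. This completes the proof of Theorem \ref{th:main}. It also shows that $(d+1)!$ is optimal in Theorem \ref{th:pairs}, since a smaller number there would give a smaller $c_d$.

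\subsection{The two rules for choosing the angle}

Let $S=[0,1]^2$, with the uniform law, and index the frames by their angle. Since $S$ is convex, $R_\theta=1-\mu(\B_\theta(\X_n))$ for all $\theta$. The angle $\tilde\theta$ of least area is therefore the one with the \emph{largest} error. Seen from the angle $\pi/4$, the square is similar to the set of Section \ref{sec:cross}, so
\[
\E R_{\tilde\theta}\ge\E R_{\pi/4}\sim2\sqrt{\pi/n}.
\]
By Theorem \ref{th:main}(b), with $x=\log n$, $\E R_{\tilde\theta}$ has exactly the order $n^{-1/2}$.

At the angle $0$, on the other hand,
\[
\E R_0\le4\int_0^1\!\!\int_0^1(1-st)^n\,ds\,dt=\frac4{n+1}\sum_{j=1}^{n+1}\frac1j ,
\]
and $\E R_0^2=O(1/n)$ by \eqref{eq:plane}. For the angle $\hat\theta$ of Definition \ref{def:rule}, Theorem \ref{th:oracle}(b) now gives
\[
\E R_{\hat\theta}=O(\log n/n).
\]

\end{document}
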